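# How large must the trust region be? A logarithmic threshold for sampled chance-constrained problems with log-concave uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** When Benders' decomposition of a sampled chance-constrained problem is stabilized by a trust region, only a limited number of scenarios can be discarded or reinstated in one step. We ask how large this radius must be for every local optimum to be nearly optimal. We consider convex problems with $n$ variables and $N$ independent scenarios drawn from a log-concave density. For random right-hand sides with independent components we find a sharp threshold. Let $p<q$ be attainable probability levels, $\rho=\ln p/\ln q$ and $c^*=2(n-1)/\ln\frac{(1+\rho)^2}{4\rho}$. With radius $c\ln N$ and $c>c^*$, with probability tending to one, no local optimum of the sampled problem at level $p$ costs more than the true optimum at level $q$. For every $c<c^*$ this fails on some linear instance. A logarithmic radius also suffices for arbitrary jointly convex constraints when $p+q>1$, and local search then approaches this accuracy at a linear rate. For random right-hand sides whose survival function is strongly log-concave, a radius of order $N^{2/3}(\ln N)^{1/3}$ makes every local optimum global with probability tending to one.

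**Keywords:** chance-constrained problems, Benders' decomposition, stabilization, local branching, sample average approximation, log-concavity

**Mathematics Subject Classification (2010)** 90C15 · 90C11 · 90C59

## 1 Introduction

We study the local optima met by trust-region methods on Chance-Constrained Optimization (CCO) problems with finite support. Such a problem has one binary variable per scenario, indicating whether the scenario is discarded. Van Ackooij, Frangioni and de Oliveira [1] solve it by generalized Benders' decomposition, which they stabilize with a local branching constraint [7]: at most $B$ binary variables may differ from their values at the stability center. In the convex case, optimality within a trust region implies global optimality. Here it does not, so their algorithm stops only after $B$ has grown to the number $N$ of scenarios. They recommend trying to prove global optimality as soon as a local optimum for a small region is found. This leads us to ask what such a local optimum is worth, and how large $B$ must be before all local optima are good.

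For arbitrary scenarios $B$ has to be proportional to $N$ (Example 1). However, scenarios are often sampled from a log-concave distribution. The underlying problem is then convex [14], and bad local optima can only be created by the sampling. We show that they disappear at a radius of order $\ln N$. For right-hand sides with independent components we determine the exact worst-case constant.

The classical guarantees for sampled CCO problems treat feasibility and optimality differently. The feasibility bounds apply to heuristic solutions as well, whereas the comparison with the true optimal value assumes that the discarded scenarios are chosen optimally [3,5,11]. Removal heuristics have been compared computationally in [8]. Peña-Ordieres, Luedtke and Wächter [13] point out that sampling creates artificial local minima, in growing numbers as $N$ increases, and they smooth the problem for this reason. Local minimizers of the sampled problem and of a lifted formulation are related in [10]. We are not aware of an earlier bound on the value of all local optima in terms of the radius. Our upper bounds give every local optimum of logarithmic radius the type of guarantee that [5,11] give the global one, at the price of assuming log-concavity.

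We use several known ideas. Describing a solution by at most $n$ scenarios is the basic device of the scenario approach [4]. The logarithmic scale is that of the Erdős–Rényi law [6] for the longest stretch on which a random walk moves against its drift. Local search with large neighborhoods is a known approximation scheme for planar hitting set problems [12], although the argument there is entirely different. The exponent $2/3$ comes from the balance underlying cube-root asymptotics [9]. Our main step is to apply log-concavity also to the event that two decisions are feasible together. This shows that, on the way to a safer solution, scenarios are regained faster than they are lost, by a factor that does not depend on any dimension.

Section 2 fixes the setting. Section 3 proves that a logarithmic radius is sufficient, and Section 4 proves the matching lower bound. Section 5 deals with exact optimality, and Section 6 concludes.

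## 2 Sampled problems and their local optima

Consider the CCO problem

$$f_*(p):=\min\{\,f(x)\;:\;F(x)\ge p,\ x\in X\,\},\qquad F(x):=\mathbb P[\,g(x,\xi)\le0\,].\tag{1}$$

Throughout the paper we assume the following.

- **(A1)** The set $X\subset\mathbb R^n$ is convex and compact, $f:\mathbb R^n\to\mathbb R$ is convex, and $g$ has finitely many components $g_j:\mathbb R^n\times\mathbb R^d\to\mathbb R$, each jointly convex.
- **(A2)** The vector $\xi\in\mathbb R^d$ has a log-concave density.

We call (1) *separable* if $g(x,\xi)=h(x)-\xi$. The hybrid robust/chance-constrained model of [1, §5.1] has this form. The sets $K(x):=\{\xi:g(x,\xi)\le0\}$ and $C(\xi):=\{x:g(x,\xi)\le0\}$ are closed and convex. By Prékopa's theorem [14], for convex sets $A,A'\subseteq\mathbb R^d$ and $t\in[0,1]$,

$$\mathbb P\big((1-t)A+tA'\big)\ \ge\ \mathbb P(A)^{1-t}\,\mathbb P(A')^t.\tag{2}$$

In particular $F$ is log-concave. It is also upper semicontinuous.

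Let $\xi^1,\dots,\xi^N$ be independent copies of $\xi$, and let $V(x):=\{s:x\notin C(\xi^s)\}$ be the set of scenarios violated by $x$. With $r:=\lfloor(1-p)N\rfloor$, the *sampled problem* is to minimize

$$v(z):=\min\{\,f(x):x\in X,\ V(x)\subseteq\operatorname{supp}z\,\}\quad\text{over}\quad Z:=\Big\{z\in\{0,1\}^N:\sum_s z_s\le r\Big\}.$$

This is the Benders' reformulation used in [1]. A point $z\in Z$ is a *$B$-local optimum* if $v(z)<\infty$ and $v(z')\ge v(z)$ for all $z'\in Z$ with $\|z'-z\|_1\le B$. We write $v_N^{\rm loc}(B)$ for the value of the *worst* $B$-local optimum, and set it to $+\infty$ if the sampled problem is infeasible. It is nonincreasing in $B$.

As in [5,11], we measure accuracy against a slightly safer problem. Fix $0<p<q<1$, assume that (1) is feasible at level $q$, and let $x^*$ be an optimal solution at that level. We consider two cases:

- **(G)** $p+q>1$, and then we put $Q(a):=a+q-1$;
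- **(I)** the problem is separable and $\xi$ has independent components, and then we put $Q(a):=aq$.

In both cases $\mathbb P(K(x)\cap K(x^*))\ge Q(F(x))$. This is the union bound in case (G), and it follows component by component in case (I). For $a<q$ with $Q(a)>0$, and for $\rho>1$, define

$$\rho(a):=\frac{\ln(q/Q(a))}{\ln(a/Q(a))}>1,\qquad \Gamma(\rho):=\ln\frac{(1+\rho)^2}{4\rho}>0.$$

In case (I) we have $\rho(a)=\ln a/\ln q$.

*Example 1* Some assumption such as (A2) is needed. Minimize $x\in[0,3]$ with $p=0.8$, where the random constraint is $x\in[0,3]$, $x\in[0,1]$ or $x\in[2,3]$ with probabilities $0.7$, $0.15$ and $0.15$. Then $f_*(0.85)=0$. Discarding exactly the scenarios of the second kind gives value $2$, and any improvement must discard all those of the third kind. Hence $v_N^{\rm loc}(0.14N)\ge2$ with probability tending to one. □

We say that $x'$ *loses* the scenarios in $V(x')\setminus V(\hat x)$, and *gains* those in $V(\hat x)\setminus V(x')$, with respect to $\hat x$.

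**Lemma 1** *Let $z\in Z$ and $V(\hat x)\subseteq\operatorname{supp}z$. If $x'\in X$ satisfies $|V(x')|\le r$ and loses at most $b$ scenarios with respect to $\hat x$, then $v(z')\le f(x')$ for some $z'\in Z$ with $\|z'-z\|_1\le2b$.*

*Proof* Set to one the entries of $z$ in $V(x')$. This changes at most $b$ entries, so the budget $r$ is exceeded by at most $b$. Since $|V(x')|\le r$, the excess can be removed by setting to zero entries outside $V(x')$. □

Write $x\prec x'$ if $(f(x),\|x\|_2)$ is lexicographically smaller than $(f(x'),\|x'\|_2)$. For $J\subseteq\{1,\dots,N\}$, let $x_J$ be the unique $\prec$-minimum of $X\cap\bigcap_{s\in J}C(\xi^s)$, if this set is nonempty. We call $J$ *active* if $x_J$ exists and lies on the boundary of $C(\xi^s)$ for every $s\in J$. The following lemma is standard, cf. [4].

**Lemma 2** *If $v(z)<\infty$, there is an active set $J$ with $|J|\le n$, $f(x_J)=v(z)$ and $V(x_J)\subseteq\operatorname{supp}z$.*

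*Proof* Let $J_0=\{s:z_s=0\}$ and $\hat x=x_{J_0}$. The convex set $\{x\in X:x\prec\hat x\}$ does not meet $\bigcap_{s\in J_0}C(\xi^s)$, and the latter contains $\hat x$. By Helly's theorem, $x_J=\hat x$ for some $J\subseteq J_0$ with $|J|\le n$. Take such a $J$ minimal. If $\hat x$ were interior to $C(\xi^s)$ for some $s\in J$, a short step toward $x_{J\setminus\{s\}}\prec\hat x$ would contradict $x_J=\hat x$. □

## 3 A logarithmic radius is sufficient

The plan is to move from the current solution toward $x^*$ until the trust region is exhausted. The cost decreases along the way, so we only have to show that the gains pay for the losses.

### 3.1 Gains and losses along a segment

Fix $\hat x\in X$ such that $a:=F(\hat x)$ satisfies $Q(a)>0$. For $t\in[0,1]$ put

$$x_t:=(1-t)\hat x+tx^*,\quad K_t:=K(x_t),\quad \lambda(t):=\mathbb P(K_0\setminus K_t),\quad\gamma(t):=\mathbb P(K_t\setminus K_0).$$

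For $\xi\in K_0$, the set $\{t:\xi\in K_t\}$ is a closed interval containing $0$. If its right endpoint is smaller than $1$, we call it the *loss time* of $\xi$. Thus $\lambda(t)$ is the probability of having a loss time smaller than $t$.

**Lemma 3** *The function $\lambda$ is continuous on $[0,1)$, and $\lambda(t)\le t\,a\ln(a/Q(a))$. If $a<q$, then $\gamma(t)\ge\rho(a)\lambda(t)$ for all $t\in[0,1]$.*

*Proof* By joint convexity of $g$, convexity of $K_0$ and (2), the function $\psi(t):=\mathbb P(K_0\cap K_t)=a-\lambda(t)$ is log-concave. It satisfies $\psi(0)=a$ and $\psi(1)\ge Q(a)$, so

$$a\ \ge\ \psi(t)\ \ge\ a\,(Q(a)/a)^t\ \ge\ a-t\,a\ln(a/Q(a)).$$

This gives the bound on $\lambda$ and its continuity at $0$. A positive log-concave function is continuous on $(0,1)$. Finally, if $a<q$,

$$\gamma(t)-\lambda(t)=F(x_t)-a\ \ge\ a\big((q/a)^t-1\big)\ \ge\ t\,a\ln(q/a)=(\rho(a)-1)\,t\,a\ln(a/Q(a)),$$

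and the last expression is at least $(\rho(a)-1)\lambda(t)$. □

Now draw $M$ independent scenarios and fix an integer $0\le k<M$. Let $T$ be the $(k+1)$-th smallest of their loss times, with $T:=1$ if there are at most $k$ loss times. Then $x_T$ loses at most $k$ of these scenarios. By Lemma 3, almost surely the loss times are distinct and $T>0$. Let $G$ be the number of scenarios that $x_T$ gains.

**Lemma 4** *For $\tau\in(0,1]$ we have $\mathbb P[T<\tau]\le(eM\lambda(\tau)/(k+1))^{k+1}$. If $\gamma\ge\rho\lambda$ on $[0,1]$ for some $\rho>1$, and $\theta:=(1+\rho)/2$, then for every $b\ge0$*

$$\mathbb P[\,T<1,\ G<b\,]\ \le\ (\rho/\theta)^b\,\theta^{-(k+1)}.$$

*Proof* The first claim is a union bound over sets of $k+1$ scenarios. For the second, let $y:=\theta/\rho<1$, so that the indicator of $G<b$ is at most $y^{G-b}$. Choose the scenario that attains $T$ and the $k$ scenarios lost before it. Each of the others contributes a factor $y$ if it is gained, and a factor $1$ if it is neither gained nor lost. Hence

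$$\mathbb P[T<1,\,G<b]\le y^{-b}M\binom{M-1}{k}\int_{[0,1)}\lambda(t)^k\big(1-\lambda(t)-(1-y)\gamma(t)\big)^{M-k-1}d\lambda(t).$$

Since $(1-y)\rho=\theta-1$, the expression in parentheses lies in $[0,\,1-\theta\lambda(t)]$. The integral is therefore at most

$$\int_0^{1/\theta}\lambda^k(1-\theta\lambda)^{M-k-1}d\lambda=\theta^{-(k+1)}\,\frac{k!\,(M-k-1)!}{M!}.\qquad\square$$

### 3.2 A finite-sample bound

**Theorem 1** *Assume (A1), (A2), and either (G) or (I). Let $0<\eta<q-p$ satisfy $Q(p-\eta)>0$, and let $b$ be an integer with $n\le b\le\eta N/2-1$. Put*

$$\rho:=\min_{|a-p|\le\eta}\rho(a),\quad\theta:=\frac{1+\rho}2,\quad\ell:=\ln\frac{p-\eta}{Q(p-\eta)},\quad\tau:=\min\Big\{1,\frac{b-n+1}{e\theta\ell N}\Big\}.$$

*With probability at least*

$$1-2\,(eN/n)^n\big(\theta^{n-1}e^{-b\Gamma(\rho)}+e^{-\eta^2N/2}\big),$$

*the sampled problem is feasible and the following holds for all $z\in Z$ with $v(z)<\infty$. We have $v(z)\ge f_*(p-\eta)$, and there is $z'\in Z$ with $\|z'-z\|_1\le2b$ and*

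$$v(z')-f_*(q)\ \le\ (1-\tau)\max\{v(z)-f_*(q),\,0\}.\tag{3}$$

*In particular, on this event $f_*(p-\eta)\le v_N^{\rm loc}(2b)\le f_*(q)$.*

*Proof* Fix $J$ with $|J|\le n$ and condition on the scenarios in $J$. If $x_J$ exists, put $\hat x=x_J$, $a=F(\hat x)$ and $W=|V(\hat x)|$. The other $M=N-|J|$ scenarios are independent of $\hat x$, so $W$ is binomial with parameters $M$ and $1-a$. If $a\ge p-\eta$, define $T$ and $G$ from those scenarios, with $k=b-n$. Consider the events

$$\begin{aligned}E_1&:\ a<p-\eta,\ \ W\le r; &\qquad E_2&:\ a>p+\eta,\ \ W>r-b;\\ E_3&:\ a\ge p-\eta,\ \ T<\tau; & E_4&:\ |a-p|\le\eta,\ \ T<1,\ \ G<b.\end{aligned}$$

In the case of $E_1$ the mean of $W$ is at least $r+\eta N-n$, and in the case of $E_2$ it is at most $r+1-\eta N$. Both events thus require a deviation of at least $\eta N/2$, and Hoeffding's inequality gives $\mathbb P(E_1\cup E_2)\le e^{-\eta^2N/2}$.

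Since $a/Q(a)$ is nonincreasing in $a$, Lemma 3 gives $\lambda(\tau)\le\tau\ell$ when $a\ge p-\eta$. Also, $e^{\Gamma(\rho)}=\theta^2/\rho\le\theta$. Lemmas 3 and 4 now yield

$$\mathbb P(E_3)\le\theta^{-(b-n+1)}\le\theta^{n-1}e^{-b\Gamma(\rho)},\qquad\mathbb P(E_4)\le\theta^{n-1}e^{-b\Gamma(\rho)}.\tag{4}$$

There are at most $(eN/n)^n$ sets $J$. Moreover, the event $E_0:|V(x^*)|>r$ has probability at most $e^{-2(q-p)^2N}\le e^{-\eta^2N/2}$. With the stated probability, therefore, none of these events occurs. The sampled problem is then feasible, because $|V(x^*)|\le r$.

Let $v(z)<\infty$ and take $J$ from Lemma 2. Since $W\le r$, we have $a\ge p-\eta$, and thus $v(z)\ge f_*(p-\eta)$. If $v(z)\le f_*(q)$, take $z'=z$. Otherwise consider $x_T$, which loses at most $k+|J|\le b$ scenarios. It satisfies $|V(x_T)|\le r$ for one of three reasons:

- if $T=1$, then $x_T=x^*$;
- if $a>p+\eta$, then $|V(x_T)|\le W+b\le r$;
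- in the remaining case $G\ge b$, so $|V(x_T)|\le W+b-G\le r$.

Finally, $f(x_T)-f_*(q)\le(1-T)(v(z)-f_*(q))$ and $T\ge\tau$. Lemma 1 gives (3). □

We add some comments on this result.

- Since $\Gamma(1+\varepsilon)\sim\varepsilon^2/4$ as $\varepsilon\to0$, the required radius is of order $n\varepsilon^{-2}\ln N$ when $\rho=1+\varepsilon$. It does not involve $d$, the number of constraints, or any Lipschitz constant.
- Start from any $z$ with $v(z)<\infty$, and repeatedly move the center to the best point of its trust region. By (3), the excess over $f_*(q)$ falls from $\Delta_0$ to $\delta$ within $\lceil\tau^{-1}\ln(\Delta_0/\delta)\rceil$ moves. This bound counts trust-region problems, not the oracle calls needed to solve them.
- An inexact oracle, such as that of [1], may certify only that $v(z)\le v(z')+\delta$ throughout the trust region. Then (3) gives $v(z)\le f_*(q)+\delta/\tau$.

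### 3.3 The asymptotic constant

The union bound above charges for $N^n$ candidate solutions. In effect only about $N^{n-1}$ of them matter, because a candidate with much unused budget is easily improved. To exploit this we need one more assumption, which holds automatically in the separable case.

- **(A3)** $\mathbb P[g_j(x,\xi)=0]=0$ for all $x\in X$ and all $j$.

**Lemma 5** *Assume (A1)–(A3) and $|J|=n$. As $\eta\to0$,*

$$\mathbb P[\,J\text{ is active},\ |F(x_J)-p|\le\eta\,]=O(\eta).$$

*Proof* Let $D:=\{x\in X:F(x)\ge p/2\}$, which is compact. For $x\in D$ and $\delta>0$, let $A^-_\delta$ be the set of $\xi$ such that $C(\xi)$ contains the closed ball of center $x$ and radius $\delta$. Let $A^+_\delta$ be the set of $\xi$ such that $C(\xi)$ meets this ball. Both sets are convex. By (A3), $\mathbb P[g(x,\xi)<0]>0$ on $D$. Continuity of $g$ and a finite covering of $D$ then give $\delta_0,c_0\in(0,1)$ such that $\mathbb P(A^-_{\delta_0})\ge c_0$ for all $x\in D$.

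For $\delta\le\delta_0$, put $t=\delta/\delta_0$ and $t'=\delta/(\delta+\delta_0)$. Joint convexity gives

$$(1-t)K(x)+tA^-_{\delta_0}\subseteq A^-_\delta,\qquad(1-t')A^+_\delta+t'A^-_{\delta_0}\subseteq K(x).$$

For the second inclusion, pair a point $x+e$ with the point $x-(\delta_0/\delta)e$. By (2), $\mathbb P(A^-_\delta)\ge F(x)c_0^{t}$ and $\mathbb P(A^+_\delta)\le F(x)c_0^{-t}$. Hence the boundary of $C(\xi)$ meets the open ball of center $x$ and radius $\delta$ with probability at most $L\delta$, for a constant $L$.

If $J$ is active and $x_J$ lies in this ball, then $n$ independent boundaries meet the ball. This has probability at most $(L\delta)^n$. Covering by small cubes, we find that the measure $E\mapsto\mathbb P[J\text{ active},\ x_J\in E\cap D]$ is at most a constant times Lebesgue measure.

It remains to bound the volume of $\{x\in X:|F(x)-p|\le\eta\}$. Let $D_\eta:=\{x\in X:F(x)\ge p-\eta\}$, and choose $t=O(\eta)$ with $(p-\eta)^{1-t}q^t>p+\eta$. The set $(1-t)D_\eta+tx^*$ is contained in $D_\eta$, and $F>p+\eta$ on it. The volume in question is thus at most $(1-(1-t)^n)\operatorname{vol}(D_\eta)=O(\eta)$. □

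**Theorem 2** *Assume (A1)–(A3), and either (G) or (I). If*

$$c\ >\ c^*:=\frac{2(n-1)}{\Gamma(\rho(p))},$$

*then $\mathbb P\big[v_N^{\rm loc}(c\ln N)\le f_*(q)\big]\to1$ as $N\to\infty$.*

*Proof* We follow the proof of Theorem 1 with $b=\lfloor(c/2)\ln N\rfloor$ and $\eta=N^{-1/2}\ln N$, so that $\rho\to\rho(p)$. The events $E_0$, $E_1$, $E_2$ have total probability $O(N^ne^{-(\ln N)^2/2})\to0$. We need not exclude $E_3$, since $T>0$ already gives a strict improvement. Furthermore, only active sets $J$ are used, and if $W\le r-b$ then $|V(x_T)|\le r$ whatever $G$ is. It is therefore enough to exclude, for every $J$, the event

$$E_4':=E_4\cap\{J\text{ active}\}\cap\{r-b<W\le r\}.$$

By (4), the sets with $|J|<n$ contribute $O(N^{n-1}e^{-b\Gamma(\rho)})$.

Let $|J|=n$, and condition on the scenarios in $J$, with $|a-p|\le\eta$. Condition also on $T=t<1$ and on the $k+1$ scenarios with the smallest loss times. Put $c_1=\min\{p,1-p\}/2$. If $\gamma(t)>c_1$, then $G<b$ has conditional probability $e^{-\Omega(N)}$.

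Otherwise $\lambda(t)\le\gamma(t)\le c_1$. In this case condition further on the set of gained scenarios, assumed to have fewer than $b$ elements. The remaining $N-O(b)$ scenarios belong to $V(\hat x)$ independently, each with probability

$$\frac{1-a-\gamma(t)}{1-\lambda(t)-\gamma(t)}\ \in\ [\,c_1-\eta,\ 1-c_1+\eta\,].$$

So $W$ takes any given value with conditional probability $O(N^{-1/2})$. Together with (4) and Lemma 5, this gives

$$\mathbb P(E_4')\le O(\eta)\big(bN^{-1/2}e^{-b\Gamma(\rho)}+e^{-\Omega(N)}\big).$$

Summing over all $J$ we obtain $N^{\,n-1-c\Gamma(\rho(p))/2+o(1)}+o(1)$, which tends to zero. □

## 4 A logarithmic radius is necessary

The proof of Theorem 2 tries only one direction of descent, whereas the trust region allows all of them. Nevertheless, in case (I) its constant cannot be improved.

**Theorem 3** *Let $n\ge2$, $0<p<q<1$, $\rho=\ln p/\ln q$ and $0<c<2(n-1)/\Gamma(\rho)$. There are $\kappa>0$ and a separable instance, feasible at level $q$ and not depending on $N$, such that*

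$$\mathbb P\big[\,v_N^{\rm loc}(c\ln N)\ge f_*(q)+\kappa\,\big]\to1\quad\text{as }N\to\infty.$$

*In this instance $X\subset\mathbb R^n$ is a box, $f$ and $h$ are affine, and the components of $\xi$ are independent standard exponentials.*

The construction uses $n-1$ coordinates, along each of which the number of violated scenarios behaves like a random walk with negative drift. In each walk we find a short stretch that goes against the drift. Steep additional rows force any move within the trust region to change all these coordinates by nearly the same amount. Each stretch then has to absorb only a fraction $1/(n-1)$ of the radius. A last variable spends the remaining budget and carries the objective.

*Proof* Put $m=n-1$ and $b=\lfloor(c/2)\ln N\rfloor$. The number $\kappa$ is a small constant. The constants in $O(\cdot)$ depend only on $n,p,q,c$, and $N$ is taken large once $\kappa$ is fixed.

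*Step 1: the instance.* The variables are $x=(y_1,w_2,\dots,w_m,u)$, ranging over $X=[0,1]\times[-\kappa^2,\kappa^2]^{m-1}\times[0,1]$. We set $y_i:=y_1+w_i$ for $i\ge2$, and $f(x)=-u$. The rows of $h$ are

$$\alpha y_i,\ \ \beta(1-y_i)\quad(1\le i\le m),\qquad\kappa+w_i/\kappa,\ \ \kappa-w_i/\kappa\quad(2\le i\le m),\qquad u,$$

where $\alpha$ and $\beta$ are defined by

$$m\alpha+2(m-1)\kappa=\ln(1/q)-3\kappa,\qquad m\beta+2(m-1)\kappa=\ln(1/p)-\kappa.$$

Thus $\beta>\alpha>0$ and $\beta/\alpha=\rho+O(\kappa)$. We have $F(x)=\exp(-\sum_j\max\{h_j(x),0\})$. The point with $y_1=1$, $w=0$, $u=3\kappa$ has $F=q$, so $f_*(q)\le-3\kappa$.

We look for a local optimum in $R:=\{x\in X:\kappa^2\le y_1\le2\kappa^2,\ u\le2\kappa\}$. On $R$ all rows are nonnegative, and

$$F(x)=p\,e^{\kappa-u+O(\kappa^2)}.\tag{5}$$

Each range $H_j:=h_j(R)$ is an interval of length $O(\kappa)$. A scenario with $\xi_j<\min H_j$ for some $j$ is violated throughout $R$. Among the other scenarios, we call *pure* those with $\xi_j\in H_j$ for exactly one $j$, and *mixed* those for which this holds for several $j$. All remaining scenarios are satisfied throughout $R$.

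Each of the *coordinates* $y_1,\dots,y_m,w_2,\dots,w_m$ drives one increasing and one decreasing row. If a pure or mixed scenario has $\xi_j\in H_j$ for such a row, we call *breakpoint* the value of the coordinate at which $h_j=\xi_j$. A pure scenario is lost or gained precisely when its breakpoint is crossed.

*Step 2: traps.* Put

$$k=\Big\lceil\frac{b+1}m\Big\rceil,\qquad\Delta=\frac{2k}{Np(\alpha+\beta)},\qquad\sigma=\frac{\kappa(b+1)}{Np}.$$

A *window* is an interval of radius $\Delta+2\sigma$ for a coordinate $y_i$, and of radius $\sigma$ for a coordinate $w_i$. We call a window a *trap* if the following holds on each side of its center.

- For $y_i$, there are exactly $2k$ pure breakpoints, all at distance less than $\Delta$ from the center. For $w_i$, there are exactly $2(b+1)$, all at distance less than $\sigma$.
- Reading these breakpoints outward from the center, every initial segment contains at least as many losses as gains.

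Each side of a trap thus has at least $k$ losses for $y_i$, and at least $b+1$ for $w_i$.

Suppose for the moment that the number of scenarios is Poisson with mean $N$. The pure breakpoints of the different rows then form independent Poisson processes, which are also independent of the mixed scenarios. Since $\sum_j\max H_j=\ln(1/p)+O(\kappa)$, their intensities are within a factor $e^{O(\kappa)}$ of the nominal values $Np\alpha$, $Np\beta$ and $Np/\kappa$.

We first compute with the nominal intensities. The prescribed numbers $2k$ and $2(b+1)$ are the means of the corresponding Poisson variables, so they occur with probability $N^{-o(1)}$. The two outer margins of a $y_i$-window are empty with probability $e^{-4\sigma Np(\alpha+\beta)}=N^{-O(\kappa)}$. To the right of the center of a $y_i$-window, each breakpoint is a loss with probability $\alpha/(\alpha+\beta)$. Counting the admissible orders with exactly $k$ losses, the order condition holds with probability at least

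$$\frac1{k+1}\binom{2k}{k}\Big(\frac{\alpha\beta}{(\alpha+\beta)^2}\Big)^k=N^{-o(1)}e^{-k\Gamma(\beta/\alpha)}.$$

To the left of the center, and on both sides of a $w_i$-window, losses have probability at least $1/2$. The order condition is preserved when a gain is replaced by a loss. The same count for a fair coin therefore bounds its probability from below by $N^{-o(1)}$.

These events involve $O(\ln N)$ points in a region of total intensity $O(\ln N)$. Passing to the true intensities thus costs a likelihood ratio of at least $N^{-O(\kappa)}$. Put $\varepsilon:=1-c\Gamma(\rho)/(2m)>0$. We conclude that a $y_i$-window is a trap with probability at least $N^{\varepsilon-1-O(\kappa)}$, and a $w_i$-window with probability at least $N^{-O(\kappa)}$.

*Step 3: compatible traps exist.* Let $\mathcal Y$ be the set of integer multiples of $3(\Delta+2\sigma)$ in $[5\kappa^2/4,\,7\kappa^2/4]$, so that $|\mathcal Y|=N^{1-o(1)}$. We form the following families, each with $|\mathcal Y|$ members.

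- The first family consists of the $y_1$-windows centered at the points of $\mathcal Y$.
- For each $i\ge2$ and $y'\in\mathcal Y$, one family consists of the pairs made of the $y_i$-window centered at $y$ and the $w_i$-window centered at $y-y'$, for $y\in\mathcal Y$.

There are $O(N)$ families, and within each of them different members use disjoint windows. A member is *clean* if its windows contain no breakpoint of a mixed scenario.

Consider the model with exactly $N$ scenarios. To spoil a given member, a scenario needs one component in an interval of length $O(\ln N/N)$ and another in an interval of length $O(\kappa)$. A member is therefore clean with probability at least $(1-O(\kappa\ln N/N))^N=N^{-O(\kappa)}$. Changing one scenario changes the number of clean members of a family by at most four. By McDiarmid's bounded differences inequality, the event $\mathcal C$ that every family has at least $N^{1-O(\kappa)}$ clean members has probability tending to one.

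In the Poisson model, $\mathcal C$ is determined by the mixed scenarios. Given these, the members of a family consist of traps independently, each with probability at least $N^{\varepsilon-1-O(\kappa)}$. Hence the probability that $\mathcal C$ holds while some family has no clean member consisting of traps is at most $O(N)\exp(-N^{\varepsilon-O(\kappa)})$. Conditioning on having exactly $N$ scenarios multiplies this bound by $O(\sqrt N)$. For small $\kappa$ it still tends to zero.

With probability tending to one we can thus choose first $\hat y_1$, and then $\hat w_2,\dots,\hat w_m$, so that the windows centered at all the $\hat y_i$ and $\hat w_i$ are clean traps. Here $\hat y_i=\hat y_1+\hat w_i$ for $i\ge2$.

*Step 4: the local optimum.* By (5) and the Glivenko–Cantelli theorem, with probability tending to one $|V(\hat y_1,\hat w,u)|$ is smaller than $r$ at $u=0$ and larger than $r$ at $u=2\kappa$. Almost surely it increases in unit jumps. Let $\hat u<2\kappa$ be the largest $u$ at which it equals $r$, and put $\hat x=(\hat y_1,\hat w,\hat u)$. Some scenario $s_0\notin V(\hat x)$ has last component equal to $\hat u$.

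We claim that every $x=(y_1,w,u)\in X$ with $u>\hat u$ that loses at most $b$ scenarios has $|V(x)|>r$. Put $x^\circ=(y_1,w,\hat u)$. Since $V(x^\circ)\subseteq V(x)$, this point also loses at most $b$ scenarios. Consider the box

$$P:=\{(y_1,w,\hat u):\ |y_1-\hat y_1|\le\Delta+\sigma,\ |w_i-\hat w_i|\le\sigma\text{ for all }i\ge2\}\subseteq R.$$

On $P$, every coordinate stays in its window. On the relative boundary of $P$, either some $w_i$ has moved by $\sigma$, or every $y_i$ has moved by at least $\Delta$. At least $b+1$ pure scenarios are lost in the first case, and at least $mk\ge b+1$ in the second. By convexity, a scenario lost at some point of the segment from $\hat x$ to $x^\circ$ is lost at $x^\circ$. Hence $x^\circ\in P$.

Since the windows are clean, only pure scenarios with a breakpoint in one of them change status on $P$. The order condition then gives $|V(x^\circ)|\ge r$. The scenario $s_0$ is either mixed or pure for the last row, so $s_0\notin V(x^\circ)$. But $s_0\in V(x)$, which proves the claim.

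Let $\hat z$ be the indicator vector of $V(\hat x)$. It has exactly $r$ ones. Any $z'\in Z$ with $\|z'-\hat z\|_1\le c\ln N$ therefore has at most $b$ ones outside $\operatorname{supp}\hat z$, and the claim gives $v(z')\ge-\hat u$. Thus $\hat z$ is a $(c\ln N)$-local optimum, and $v(\hat z)=-\hat u>-2\kappa\ge f_*(q)+\kappa$. □

In case (G) we do not know the best constant for fixed $p$ and $q$. However, if $p,q\to1$ with $(1-p)/(1-q)$ fixed, then $\rho(p)$ tends to this ratio under both definitions. The constants in Theorems 2 and 3 therefore agree in the limit of small risks.

The two bounds also characterize the radii for which local optimization is consistent.

**Corollary 1** *Fix $n\ge2$, $p\in(0,1)$ and a sequence of radii $B_N$. Consider the separable instances with independent components that satisfy (A1), (A2) and $\max_XF>p$. Then $v_N^{\rm loc}(B_N)\to f_*(p)$ in probability for all these instances if and only if $B_N/\ln N\to\infty$. If $p\ge1/2$, the same holds without separability and independence.*

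*Proof* Since $F$ is log-concave, $s\mapsto f_*(e^s)$ is convex. It is finite near $\ln p$, so $f_*$ is continuous at $p$. Suppose $B_N/\ln N\to\infty$. Take $q$ close to $p$ and $\eta$ small, and apply Theorem 1 with $b$ a large multiple of $\ln N$. With probability tending to one, $f_*(p-\eta)\le v_N^{\rm loc}(B_N)\le f_*(q)$.

Conversely, suppose $B_N\le c\ln N$ for infinitely many $N$. Choose $q>p$ so close to $p$ that Theorem 3 applies to $c$, and recall that $f_*(q)\ge f_*(p)$. □

## 5 Exact optimality under curvature

A logarithmic radius gives nearly optimal solutions, but not necessarily an optimal solution of the sampled problem. Under a curvature assumption, a sublinear radius achieves this too. The assumption below holds, for instance, for independent Gaussian components.

**Theorem 4** *Assume (A1), (A2) and separability. Suppose that $\Phi(y):=\mathbb P[\xi\ge y]$ is positive, and that $\ln\Phi$ is strongly concave, on a compact box $Y\supseteq h(X)$. There is a constant $C$, depending on the instance, such that with probability tending to one every $CN^{2/3}(\ln N)^{1/3}$-local optimum is a global optimum of the sampled problem.*

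*Proof* Let $\mathbb P_N$ be the empirical measure, $\Phi_N(y):=\mathbb P_N[\xi\ge y]$ and $\nu:=\ln N/N$. The sets $A_{y,y'}:=\{\xi\ge y\}\setminus\{\xi\ge y'\}$ form a Vapnik–Chervonenkis class. Log-concave marginals have bounded densities, so $\mathbb P(A_{y,y'})=O(\|y-y'\|_2)$. By the relative deviation inequalities [2, Theorem 5.1], with probability tending to one

$$|\mathbb P_N(A)-\mathbb P(A)|=O\big(\sqrt{\mathbb P(A)\,\nu}+\nu\big)$$

uniformly over these sets and over the orthants $\{\xi\ge y\}$. Since $\Phi$ is Lipschitz and bounded away from zero on $Y$, there is a constant $L$ with the following property. Writing $E:=\ln\Phi_N-\ln\Phi$, whenever $y,y'\in Y$ and $\delta\ge\max\{\|y-y'\|_2,\nu\}$ we have

$$\mathbb P_N(A_{y,y'})\le L\delta,\qquad|E(y)-E(y')|\le L\sqrt{\delta\nu}.\tag{6}$$

Let $\mu$ be the modulus of strong concavity. Put $\sigma:=(16L^2\nu/\mu^2)^{1/3}$, which exceeds $\nu$ for large $N$, and $b:=\lceil2L\sigma N\rceil$. Suppose that $\hat x$ attains $v(z)$, and that $x'\in X$ satisfies $|V(x')|\le r$ and $f(x')<f(\hat x)$. Put $y=h(\hat x)$, $y'=h(x')$ and $\Delta=\|y-y'\|_2$. If $\Delta\le2\sigma$, then $x'$ loses at most $b$ scenarios by (6).

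Otherwise let $t=\sigma/\Delta<1/2$ and $y_t=(1-t)y+ty'$. Strong concavity and (6) give

$$\begin{aligned}\ln\Phi_N(y_t)-(1-t)\ln\Phi_N(y)-t\ln\Phi_N(y')&\ge\tfrac\mu2t(1-t)\Delta^2-L\sqrt{\sigma\nu}-tL\sqrt{\Delta\nu}\\&\ge\tfrac\mu2\sigma^2-2L\sqrt{\sigma\nu}=0.\end{aligned}$$

Hence $\Phi_N(y_t)\ge1-r/N$. The point $x''=(1-t)\hat x+tx'$ satisfies $h(x'')\le y_t$. It therefore violates at most $r$ scenarios, and it loses at most $L\sigma N\le b$. It also has $f(x'')<f(\hat x)$. In both cases Lemma 1 shows that $z$ is not a $2b$-local optimum. □

## 6 Conclusions and perspectives

For jointly convex constraints and log-concave uncertainty, the radius at which all local optima of a sampled CCO problem become nearly optimal grows logarithmically with the sample size. We proved this for $p+q>1$ in general. For right-hand sides with independent components we proved it for all levels $p<q$, with the exact worst-case constant. In these settings, enlarging the trust region of [1] much beyond this radius serves to obtain a deterministic certificate and to close a gap that is already small.

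The constants are large, and our bounds say nothing at the sizes tested in [1], where $n\ge50$ and $N\le500$. Three questions remain open: the best constant in case (G), whether the radius in Theorem 4 is of the right order, and how many oracle calls are needed to solve a trust-region problem of logarithmic radius.
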